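# A short proof of the excluded-minor theorem for the Edmonds-Johnson property in bidirected graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $A$ be a totally half-modular matrix obtained by doubling some columns of a $\{0,\pm1\}$-matrix with at most two nonzeros in each column. Del Pia, Musitelli and Zambelli proved that $A$ has strong Chvátal rank at most 1 if and only if it avoids a certain $3\times3$ minor. We give a shorter proof. We write a point of the Chvátal closure as an average of integral vectors that satisfy the equations modulo 2, and then correct these vectors two at a time. The only outside result needed is the polyhedral theorem of Edmonds and Johnson.

*Keywords:* integer programming, strong Chvátal rank, Edmonds-Johnson property, excluded minors, bidirected graphs

## 1. Introduction

Let $P$ be a rational polyhedron. If $\alpha$ is integral and $\alpha x\le\beta$ holds on $P$, then $\alpha x\le\lfloor\beta\rfloor$ is a *Chvátal inequality* for $P$. These inequalities define the *Chvátal closure* $P'$. An integral matrix $A$ has *strong Chvátal rank at most 1*, or the *Edmonds-Johnson (EJ) property*, if $P'$ is the integer hull of

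$$P=\{x:\ b\le Ax\le c,\ l\le x\le u\}\tag{1}$$

for all integral $b,c,l,u$.

Edmonds and Johnson [5, 6] established the property for integral matrices whose columns have $\ell_1$-norm at most 2. Gerards and Schrijver [7] determined when it holds for the transposes of these matrices, and further examples come from [1, 4]. All these matrices are *totally half-modular*: twice the inverse of any nonsingular square submatrix is integral.

A *minor* of $A$ is a matrix obtained by any sequence of the following operations:

(i) deleting, permuting or negating rows or columns;

(ii) halving a row whose entries are all even;

(iii) pivoting, which replaces $\begin{pmatrix}1&g\\ f&D\end{pmatrix}$ by $\begin{pmatrix}-1&g\\ f&D-fg\end{pmatrix}$.

Minors inherit the EJ property (see [3, 7]). Indeed, in (1), deleting a row amounts to giving it wide bounds, deleting a column to fixing a variable at 0, halving a row to giving it even bounds, and pivoting to a unimodular change of variables. The matrix

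$$A_3=\begin{pmatrix}1&2&0\\1&2&2\\1&0&2\end{pmatrix}$$

does not have the property, as we check in Section 2. Gerards and Schrijver conjectured that $A_3$ is one of just two excluded minors among totally half-modular matrices (see [3]). Del Pia [2] recently refuted the conjecture. It does hold in the following class.

**Theorem 1** (Del Pia, Musitelli and Zambelli [3])**.** *Suppose that $A$ is totally half-modular and arises by doubling some columns of a $\{0,\pm1\}$-matrix with at most two nonzeros in each column. Then $A$ has the EJ property if and only if $A_3$ is not a minor of $A$.*

To our knowledge, the only previous proof is the one in [3], an article of some forty pages. It classifies the blocks of an associated graph and uses the classification to construct balanced bicolorings. It then shows, by uncrossing and a long case analysis, that a minimal counterexample is half-integral.

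The proof given here needs no block classification, uncrossing or half-integrality. The excluded minor is used once, to obtain a single condition on closed walks. That condition yields a bicoloring lemma by local reductions, and the bicoloring lemma yields the theorem by averaging.

Several ideas come from earlier work. From [3] we take the graph formulation, the configuration that certifies the excluded minor, the device of cutting edges into loops or half-edges, and the use of balanced bicolorings. The last goes back, for totally unimodular matrices, to Ghouila-Houri [8]. Lassota and Ligthart [9] modify a convex combination two vectors at a time to prove a convexity property of generalized matchings; see also Liu [10]. Discarding slack bounds on even columns, as in Lemma 4, also appears in [2, Theorem 1.4]. No result of these papers is assumed.

### 1.1. Bidirected graphs and minors

We identify a *bidirected graph* $G=(V,E)$ with its *incidence matrix*, an integral $V\times E$ matrix whose columns have $\ell_1$-norm at most 2. A column is an *ordinary edge* if it has two nonzeros, a *half-edge* if its only nonzero is $\pm1$, and a *loop* if its only nonzero is $\pm2$. Zero columns are allowed and play no role. Two nodes are *neighbors* if an ordinary edge joins them.

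An ordinary edge or loop is *even* if its entries add up to 0, and *odd* otherwise. Walks may use ordinary edges and loops, with repetitions. Paths and cycles use only ordinary edges, and two parallel edges form a cycle. The parity of a walk is the parity of the number of odd edges it traverses, counted with multiplicity.

For a set $F$ of ordinary edges, $A(G,F)$ is the incidence matrix with the columns in $F$ doubled. The pair $(G,F)$ satisfies the *cycles condition* if every cycle with an edge in $F$ is even. The *minors* of such a pair are obtained by the following operations on $A(G,F)$.

*Switching.* Negate a row or a column.

*Deletion.* Delete a row or a column. Thus deleting a node $w$ turns an edge $vw\in F$ into a loop at $v$.

*Contraction.* Let $e=vw$ be an even ordinary edge, after switching if necessary, such that $e\notin F$ or all entries of row $v$ are even. Replace rows $v$ and $w$ by their sum, and drop the columns that become zero.

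A contraction is a pivot followed by deletions, where row $v$ is halved first if $e\in F$. So minors of the pair give minors of the matrix. Let $\mathscr G_4$ be the pair with

$$A(\mathscr G_4)=\begin{pmatrix}1&1&2&0\\-1&0&0&2\\0&1&0&2\end{pmatrix}.$$

It is an even triangle with exactly one edge in $F$ and a loop at the opposite node. This description determines it up to switching.

**Theorem 2** ([3])**.** *Let $(G,F)$ satisfy the cycles condition. Then $A(G,F)$ has the EJ property if and only if $\mathscr G_4$ is not a minor of $(G,F)$.*

To deduce Theorem 1, write $A=A(G,F)$. The incidence matrix of an odd cycle has an inverse with all entries $\pm\frac12$, so doubling one of its columns creates entries $\pm\frac14$ in the inverse. Hence $(G,F)$ satisfies the cycles condition. Pivoting on the top left entry of $A(\mathscr G_4)$ and deleting the first column gives $A_3$. So if $A$ has no $A_3$ minor, then $(G,F)$ has no $\mathscr G_4$ minor, and Theorem 2 applies. The converse holds because $A_3$ lacks the EJ property.

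Section 2 reduces Theorem 2 to a decomposition statement. Section 3 derives the condition on closed walks, Section 4 proves the bicoloring lemma, and Section 5 completes the proof.

## 2. Chvátal closure

We first check the claim about $A_3$. The polytope

$$P=\{x\in[0,1]^3:\ (1,2,1)^\top\le A_3x\le(2,3,2)^\top\}$$

has no integral point. Let $\bar x=(\frac12,\frac12,\frac12)$. Then $P$ contains $\bar x\pm\frac12d$ for the three independent vectors $d=(1,0,0),(1,-1,0),(1,0,-1)$. Thus $\max_P\alpha x\ge\alpha\bar x+\frac12$ for every nonzero integral $\alpha$. As $2\alpha\bar x$ is an integer, $\bar x\in P'$.

Now let $H=(V,E)$ be a bidirected graph with incidence matrix $M$. For $U\subseteq V$, let $M_U$ be the sum of the rows in $U$, and let $\delta(U)$ be the set of edges on which $M_U$ is odd. We write $z(S)=\sum_{i\in S}z_i$, and $\chi(S)$ for the characteristic vector of $S$.

**Theorem 3** (Edmonds and Johnson [5, 6]; see [11, Chapter 36])**.** *For integral $c,l,u$, the convex hull of the integral solutions of $Mx=c$, $l\le x\le u$ is defined by these constraints and the inequalities*

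$$\sum_{e\in\delta(U)\setminus J}(x_e-l_e)+\sum_{e\in J}(u_e-x_e)\ge1\tag{2}$$

*for all $U\subseteq V$ and $J\subseteq\delta(U)$ such that $c(U)+l(\delta(U)\setminus J)+u(J)$ is odd.*

We need only one special case. Put

$$Y=\{y\in\mathbb Z^E:\ l\le y\le u,\ My\equiv c\pmod 2\}.$$

Applying Theorem 3 to $(M,2I)$, with wide bounds on the new loops, shows that $\operatorname{conv}(Y)$ is defined by $l\le x\le u$ and (2).

Let $\mathscr K$ be a family of disjoint nonempty subsets of $V$, called *cells*. The cells need not cover $V$. A vector $y\in Y$ is *feasible* if it satisfies the *cell equations*

$$M_Ky=c(K)\qquad(K\in\mathscr K).\tag{3}$$

We call $(H,\mathscr K)$ *decomposable* if, for all integral $c,l,u$, every rational point of $\operatorname{conv}(Y)$ that satisfies (3) is the average of a finite list of feasible vectors. For an edge set $F$, let $\mathscr K(F)$ be the partition of $V$ into the components of $(V,F)$.

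**Lemma 4.** *Suppose that all edges in $F$ are even. Let $H$ arise from $G\setminus F$ by adding a half-edge with sign $+1$ at each node. If $(H,\mathscr K(F_1))$ is decomposable for every $F_1\subseteq F$, then $A(G,F)$ has the EJ property.*

*Proof.* Use the new half-edges as slack variables. After renaming, (1) becomes $Ax=c$, $l\le x\le u$, where $A$ consists of the columns of $M$ and the doubled columns of $F$. Each slack is an integral affine function of the old variables, so Chvátal inequalities of the new system give Chvátal inequalities of (1).

If $\varphi(x)$ is the left side of (2), then $\frac12(\varphi(x)+A_Ux-c(U))\ge0$ is valid. Its coefficients are integral and its constant term is half an odd integer. So (2) follows by rounding. It therefore suffices to show that the polytope $Q$ defined by $Ax=c$, $l\le x\le u$ and (2) is integral.

Let $\bar x$ be a vertex of $Q$, and let $F_1=\{f\in F:\bar x_f\notin\mathbb Z\}$. The variables in $F_1$ occur in no inequality tight at $\bar x$, so their columns are linearly independent. Fix the variables in $F\setminus F_1$ at their values and move them to the right side. This changes $c$ by an even vector.

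The restriction of $\bar x$ to $E(H)$ now lies in $\operatorname{conv}(Y)$ and satisfies the cell equations of $\mathscr K(F_1)$. So it is the average of feasible vectors $y^i$. Each vector $\frac12(c-My^i)$ is integral and sums to zero on every component of $(V,F_1)$. Hence it is an integral combination of the vectors $\chi(v)-\chi(w)$ with $vw\in F_1$, and $y^i$ extends to an integral solution $z^i$ of the equations.

By linear independence, $\bar x$ is the average of the $z^i$. Each $z^i$ satisfies all constraints of $Q$, except possibly the bounds on $F_1$, which are slack at $\bar x$. Since $\bar x$ is a vertex, $z^i=\bar x$ for all $i$. $\square$

## 3. Structure of $(G,F)$

Consider a pair $(H,\mathscr K)$. A *jump* is a step from a node to a different node of the same cell. A *tour* is a closed sequence of ordinary edges, loops and jumps such that

- there is at least one jump, and no two jumps are in the same cell;
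- a cell in which there is a jump is visited only at the two ends of that jump.

The nodes of a tour other than the ends of its jumps are its *inner nodes*. These may be visited repeatedly. A tour is *simple* if it repeats no node. Jumps do not count towards the parity of a tour.

We call $(H,\mathscr K)$ **tame** if *every tour is even and its set of inner nodes is a union of cells.*

A cell is *large* if it has at least two nodes, and *exposed* if it contains no inner node of any tour. We will use three immediate observations.

*Detours.* Take a walk that starts at an inner node of a tour and avoids the cells in which the tour jumps. Inserting this walk and its reverse gives another tour.

*Shrinking.* Suppose some cells are shrunk to single nodes. A cycle of the resulting graph *jumps* in a shrunk cell if it enters and leaves that cell at different nodes of $H$. A cycle that jumps is a simple tour.

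*Invariance.* Tameness is preserved by deleting, duplicating or switching edges, adding half-edges, making an uncovered node into a cell, and removing an exposed cell from $\mathscr K$. It is also preserved by adding loops at nodes that are never inner, since no tour can use these loops.

**Lemma 5.** *Suppose that $(G,F)$ satisfies the cycles condition and has no $\mathscr G_4$ minor, and that all edges in $F$ are even. Then $(G\setminus F,\mathscr K(F))$ is tame.*

*Proof.* We first describe a configuration that cannot occur. Let $C$ be a cycle with an edge in $F$, and let $r$ be a node of $C$ whose two edges in $C$ are not in $F$. Let $N$ be a path from $r$ to a node $v$, possibly $v=r$, that meets $C$ only in $r$. Suppose that there is

(a) a loop at $v$, or

(b) an edge $vw\in F$ with $w$ outside $C\cup N$, or

(c) an odd cycle that meets $C\cup N$ only in $v$.

By stopping $N$ just before its first edge in $F$, we may assume that it has no such edge. Delete all other edges and nodes. Create a loop at $v$ by deleting $w$ in case (b), or by contracting all but one edge of the odd cycle in case (c). Contract $N$, then the edges of $C\setminus F$ not incident with $r$, and finally all but one edge of $C\cap F$. The result is $\mathscr G_4$, a contradiction.

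Now let $T$ be a tour. Replace each jump by a path in $F$. This gives a closed walk of the same parity; let $G_T$ be the subgraph it traverses. Each edge of $F$ in $G_T$ is traversed once, so some cycle $C$ of $G_T$ has an edge in $F$.

An inner node of $T$ meets no edge of $F$ in $G_T$, and every other node has only two edges in $G_T$. In particular, a node of $C$ that has an edge of $G_T$ outside $C$ is inner. In each case below, a shortest path in $G_T$ from $C$ to the object found therefore completes the forbidden configuration.

If the inner nodes do not form a union of cells, some edge $vw\in F$ joins an inner node $v$ to a node $w$ outside $G_T$. This gives (b).

If $T$ is odd, then $G_T$ contains a loop, which gives (a), or an odd cycle $O$. By the cycles condition, $O$ has no edge in $F$. If $O$ shared two nodes with $C$, then a subpath of $C$ through an edge of $F$ would form an odd cycle with one of the two arcs of $O$ between its ends. So $O$ shares at most one node with $C$, which gives (c). $\square$

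## 4. Balanced bicolorings

A set $S\subseteq E$ is *Eulerian* if $M\chi(S)$ is even. The *excess* of a node set $U$ is $M_U\chi(E)$. Adapting the notion in [3] to cells, we define a *balanced bicoloring* of $(H,\mathscr K)$ to be a partition of $E$ into two Eulerian sets $R,B$ with

$$M_K\chi(R)=M_K\chi(B)\qquad(K\in\mathscr K).$$

**Lemma 6.** *Let $(H,\mathscr K)$ be tame, where $\mathscr K$ is a partition of $V$. If $E$ is Eulerian and the excess of every cell is a multiple of 4, then $(H,\mathscr K)$ has a balanced bicoloring.*

*Proof.* Take a counterexample with the fewest ordinary edges and, subject to this, with $|V|+|E|$ smallest. Let $D$ be the graph obtained by shrinking all cells. By minimality, $D$ is connected.

To *reverse* an Eulerian set $S$ is to negate its columns. This changes excesses by multiples of 4, and balanced bicolorings correspond under $(R,B)\mapsto(R\triangle S,B\triangle S)$. So the claims below hold after every reversal.

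To *merge* edges is to replace their columns by their sum. A balanced bicoloring is carried back through a merge by giving the edges the color of their sum. All the smaller instances constructed below plainly satisfy the two parity hypotheses.

**6.1.** *No two edges add up to zero. If a node has a half-edge, then all its edges have the same sign at that node.*

Otherwise, merge two offending edges into a zero column or a half-edge. This preserves tameness. $\diamond$

**6.2.** *Every cell is large, no ordinary edge has both ends in one cell, and every node has a neighbor.*

Suppose that $\{v\}$ is a cell. Then $v$ has an edge, since otherwise we could delete it. The set $E$ splits into Eulerian sets that are loops, cycles, or paths with a half-edge at each end. If all edges have the same sign at $v$, then at least two of these sets meet $v$, because its excess is a multiple of 4. In that case reverse one of them.

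Now merge two edges with opposite signs at $v$. Their sum has $\ell_1$-norm at most 2. Any use of the new edge in a tour expands into a walk through $v$ of the same parity. Since $\{v\}$ is a cell, the new pair is tame, contradicting minimality.

Next suppose that an ordinary edge $e=vw$ lies within a cell. It forms a tour with a jump, so $e$ and all edges parallel to it are even. Replace rows $v,w$ by their sum and delete $e$. The new pair is tame, since its tours lift to tours of $H$ by inserting $e$ where needed. In a balanced bicoloring of it, either both colors have even degree at $v$ and $w$ once $e$ is colored $R$, or this is so once $e$ is colored $B$. As $e$ contributes nothing to any cell, we obtain a balanced bicoloring of $H$.

Finally suppose that a node $v$ of a cell $K$ has no neighbor. Then $v$ is on no tour, so $K$ is exposed. Delete $v$ and its edges. If the excess of $v$ is $2$ modulo $4$, add a loop at another node of $K$. The new pair is tame and smaller.

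To carry its bicoloring back, group the edges at $v$ into loops and pairs of half-edges. Each group is Eulerian and contributes $0$ or $\pm2$. The number of nonzero groups is odd exactly when a loop was added. So we can color the groups to reproduce the contribution of that loop, or to contribute 0 if none was added. $\diamond$

**6.3.** *No component of $H$ contains two nodes of one cell. A cycle of $D$ jumps in all of its cells or in none.*

Take a shortest path whose ends are distinct nodes of one cell. It forms a tour with a jump, and it has an inner node by 6.2. The cell of that node is large and lies in the interior of the path, which gives a shorter such path. For the second statement, a cycle of $D$ that jumps in some but not all of its cells is a tour with exactly one inner node in a large cell. $\diamond$

For the remaining reductions it is convenient to consider only simple tours, by means of the following property.

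> $(*)$ Every simple tour is even, its inner nodes form a union of cells, and each of its inner nodes has no loop and exactly two neighbors.

**6.4.** *The pair $(H,\mathscr K)$ satisfies $(*)$. Every pair that satisfies $(*)$ is tame.*

Let $v$ be an inner node of a simple tour $T$. It has no loop, since traversing one would change the parity of $T$. Let $w$ be a neighbor of $v$, and let $L$ be the cell of $w$.

Suppose that $w$ is not on $T$. Then $T$ meets $L$: either it jumps in $L$, or we apply tameness to the detour to $w$. Follow $T$ from $v$ in each direction up to the first node of $L$. Close each of these two stretches by a jump to $w$ and the edge $wv$. We get two tours whose only common inner node is $v$. This is impossible, because the cell of $v$ is large.

Thus every neighbor of an inner node of a simple tour lies on that tour. If $w$ is not next to $v$ on $T$, then the chord $vw$ splits $T$ into two closed sequences. One of them is a simple tour with inner node $v$, and it misses a neighbor of $v$. This contradiction proves $(*)$.

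Conversely, assume $(*)$ and let $T$ be any tour. Each jump is traversed once, so some of the edges and jumps of $T$ form a simple tour $T_0$. The tour $T$ can leave $T_0$ only at an inner node, and hence only along edges parallel to those of $T_0$. Such parallel edges have equal parity, since either one completes a simple tour. So $T$ has the same inner nodes as $T_0$. Because it traverses a jump once, it makes each step of $T_0$ an odd number of times, and it is therefore even. $\diamond$

Choose a cell $K$ that is a leaf of a spanning tree of $D$, so that $D-K$ is connected.

**6.5.** *Every node of $K$ has exactly one neighbor.*

Suppose that $v\in K$ has two neighbors. By 6.3 they lie in different cells, so the two edges to them extend to a cycle $C$ of $D$ of length at least 3. This cycle does not jump in $K$, and so it jumps nowhere.

Another node of $K$ has an edge leaving $K$. Extend this edge to a path of $D$ that ends when it first reaches $C-K$. Return to $K$ along an arc of $C$ with at least two edges. The resulting cycle jumps in $K$ but not in the interior of that arc, contrary to 6.3. $\diamond$

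**6.6.** *Every node of $K$ has exactly two edges, one ordinary edge and one half-edge.*

Let $v\in K$ have neighbor $p$. Suppose first that $v$ has a half-edge. A third edge at $v$ would give a loop, a pair of half-edges or a pair of parallel edges. Reversing this Eulerian set would contradict 6.1.

So suppose that $v$ has no half-edge. Then the number of edges $vp$ is even. Among any three of them, two are equal or opposite columns. After reversing one of these together with the third, if necessary, they contradict 6.1. Hence there are exactly two edges $e,f$ between $v$ and $p$.

Add a new node $p'$ to the cell $L$ of $p$. Move the ends of $e$ and $f$ from $p$ to $p'$, and cut $f$ into two half-edges, keeping its signs. The new graph has fewer ordinary edges. In any balanced bicoloring of it, parity at $v$ and $p'$ forces both half-edges to have the color of $e$, so the bicoloring carries back to $H$. To get a contradiction it remains to verify $(*)$.

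Let $T$ be a simple tour of the new pair. If $T$ avoids $e$, it is a simple tour of $H$ that avoids $v$. By $(*)$, $p$ is not an inner node, and so no node of $L$ is inner.

If $T$ uses $e$, it jumps in both $K$ and $L$. Its jump in $L$ does not join $p'$ to $p$, since otherwise $H$ would have a tour whose only node in $L$ is the inner node $p$. So replacing $p'$ by $p$ gives a simple tour of $H$ with the same inner nodes.

In both cases the inner nodes avoid $L\cup\{v\}$, and $(*)$ is inherited from $H$. $\diamond$

Now take distinct $v,w\in K$, with neighbors $p,q$ respectively. By 6.3 they lie in different components of $H$. By 6.1, after reversing the edge sets of these components as needed, both edges at $v$ have sign $+1$ there and both edges at $w$ have sign $-1$ there. Merge these four edges into one ordinary edge $e=pq$, and delete $v$ and $w$. Drop the cell $K$ if it becomes empty.

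The parity of $e$ is the sum of the parities of $pv$ and $wq$. Every remaining node has as many neighbors and loops as before.

A simple tour of the new pair has no inner node in $K$, by 6.5. If it avoids $e$, it is a simple tour of $H$. Otherwise replace $e$ by the edge $pv$, a jump from $v$ to $w$, and the edge $wq$. This gives a simple tour of $H$, unless there was already a jump in $K$. In that case, remove both jumps in $K$ and close each of the two stretches by its own jump, obtaining two simple tours of $H$.

The inner nodes and the total parity are unchanged, so the new pair satisfies $(*)$. By minimality it has a balanced bicoloring, which carries back to $H$. This final contradiction proves the lemma. $\square$

We apply Lemma 6 to differences of vectors. For $d\in\mathbb Z^E$, let $H_d$ have $|d_e|$ copies of each column $e$, multiplied by the sign of $d_e$. For $S\subseteq E(H_d)$, let $d^S_e$ be the number of copies of $e$ in $S$, multiplied by the same sign. If $d=y-z$, then $y-d^S$ and $z+d^S$ lie between $y$ and $z$ in every coordinate.

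**Lemma 7.** *Let $(H,\mathscr K)$ be tame and let $y,z\in Y$. Suppose that $M_K(y-z)$ is a multiple of 4 for every cell $K$ that is not exposed. Then there are $y',z'\in Y$ with $y'+z'=y+z$ and $|M_K(y'-z')|\le2$ for every cell $K$. Moreover, if $M_K(y+z)=2c(K)$, then both $y'$ and $z'$ satisfy the equation of $K$.*

*Proof.* Let $d=y-z$. The edge set of $H_d$ is Eulerian. Make every uncovered node into a cell, and add one loop in each cell whose excess is 2 modulo 4. These loops are at nodes that are never inner, so the pair is tame.

Take a balanced bicoloring $(R,B)$ from Lemma 6 and discard the added loops. Put $y'=y-d^R$ and $z'=z+d^R$. These vectors lie in $Y$, as $R$ is Eulerian. Also $y'-z'=d^B-d^R$, and each cell has lost at most one loop, which gives the bound.

For the last statement, $M_Ky'-c(K)$ and $M_Kz'-c(K)$ are opposite even numbers that differ by at most 2. $\square$

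## 5. Proof of Theorem 2

If $(G,F)$ has a $\mathscr G_4$ minor, then $A(G,F)$ has an $A_3$ minor and lacks the EJ property.

Suppose that there is no such minor. By the cycles condition, $(V,F)$ has no odd cycle, so we may switch nodes to make all edges in $F$ even. For every $F_1\subseteq F$, Lemma 5 applies to the pair obtained by deleting $F\setminus F_1$. Half-edges do not affect tameness. By Lemma 4, it remains to prove the following.

**Lemma 8.** *Every tame pair $(H,\mathscr K)$ is decomposable.*

*Proof.* We use induction on $|\mathscr K|$, the case $\mathscr K=\emptyset$ being trivial. Let $x\in\operatorname{conv}(Y)$ be rational and satisfy the cell equations.

**Case 1: some cell $K$ is exposed.**

The pair $(H,\mathscr K\setminus\{K\})$ is tame. By induction, $x$ is the average of vectors $y^1,\dots,y^n\in Y$ that satisfy all cell equations except possibly that of $K$. The errors $M_Ky^i-c(K)$ are even and add up to zero. For this $n$, choose the list so that the sum of their squares is smallest.

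If the errors are not all zero, two of them differ by at least 4. Applying Lemma 7 to those two vectors preserves the other cell equations and decreases the sum of squares. So all $y^i$ are feasible.

**Case 2: no cell is exposed.**

We will expose a cell by splitting one of its nodes, apply Case 1, and then undo the split. For a cell $K$, let $H^K$ be the graph obtained by shrinking all the other cells.

**Claim 1.** *In any pair, tame or not, let $K$ be a cell that is not exposed. If no tour has exactly one inner node in $K$, then some jumping cycle of $H^K$ meets $K$.*

Take a tour $T$ with an inner node in $K$ and with as few edge traversals as possible. If it repeats a node, it splits there into two shorter closed sequences. Neither of these both jumps and meets $K$. So one is a tour that avoids $K$, and the other is a closed walk that meets $K$. A detour along this walk to its first node in $K$ contradicts the hypothesis.

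Thus $T$ is simple. Suppose it has two inner nodes in another cell $L$. Follow $T$ from a node of $K$ in both directions until $L$ is reached, and close this stretch by a jump. This gives a shorter tour. Hence $T$ is a cycle of $H^K$. $\diamond$

Tours exist, so large cells exist. Shrink all cells, fix a large cell, and choose a large cell $K$ farthest from it in the same component. All other large cells of that component then lie in one component $X$ of $H^K-K$. We also regard $X$ as a set of nodes of $H$. A tour with an inner node in $K$ has all its jumps in $X$.

By Claim 1, some jumping cycle $C$ of $H^K$ meets $K$. By tameness it contains all of $K$, so the nodes of $K$ cut it into at least two paths. Let $N$ be one of these paths that contains a jump, and let $p,q\in K$ be its ends.

**Claim 2.** *The only nodes of $K$ with neighbors in $X$ are $p$ and $q$. Every jumping cycle of $H^K$ that meets $K$ has an edge with no end in $X$.*

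Suppose that a path of $H^K-\{p,q\}$ joins the interior of $N$ to the rest of $C$, and take a shortest one. With $C$ it forms two further cycles, one through $p$ but not $q$, and one through $q$ but not $p$. At least one of them jumps in a cell where $N$ jumps. This holds even if the new path starts in that cell, since its first node differs from at least one end of the jump. That cycle meets $K$ without containing it, contrary to tameness.

So $X$ contains the interior of $N$ and no other part of $C$, and it has no neighbors in $K\setminus\{p,q\}$. The same argument applies to every choice of $C$. $\diamond$

Construct $H'$ by adding a node $p'$ and moving to it the ends at $p$ of all edges between $p$ and $X$. Also add a half-edge $h$ at $p$ with sign $+1$, and a half-edge $h'$ at $p'$ with sign $-1$. Obtain $\mathscr K'$ by replacing $K$ with $K'=K\cup\{p'\}$. In $H'$, the node $q$ separates $X\cup\{p'\}$ from all remaining nodes.

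**Claim 3.** *The cell $K'$ is exposed, and $(H',\mathscr K')$ is tame.*

No tour has exactly one inner node in $K'$, as one sees by identifying $p'$ with $p$. So if $K'$ is not exposed, Claim 1 gives a jumping cycle that meets $K'$. This cycle meets $X$, and therefore lies within $X\cup\{p',q\}$. All its edges have an end in $X$, contrary to Claim 2.

No tour jumps between $p$ and $p'$, since the rest of it would have to visit $q$. Thus identifying $p'$ with $p$ turns each tour into a tour of $H$ with the same parity and inner nodes. $\diamond$

**Claim 4.** *Every walk of $H'$ from $p'$ to $p$ is even, and its node set is a union of cells of $\mathscr K'$.*

Cut the walk at each visit to $p'$ or $q$, and read the pieces in $H$. The pieces that avoid $X$ form a walk $W$ from $q$ to $p$. We can close $N$ into a tour either by a jump in $K$ or by $W$. Hence $W$ is even, and its nodes form a union of cells that includes $K$.

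Every other piece has its ends in $\{p,q\}$ and its interior in $X$. If its ends are distinct, a jump in $K$ closes it into a tour. So it is even, and its interior is a union of cells. There is at least one such piece; let $I$ be its interior.

Every large cell in $X$ is contained in $I$. Otherwise, a detour from $I$ to a nearest large cell in $X\setminus I$ would give a tour with exactly one inner node in that cell. It follows that $X$ induces a connected subgraph of $H$.

Finally, consider a piece through $X$ with equal ends, say both $p$. Let $v$ be its last node in $X$. The piece consists of two walks between $p$ and $v$, one of them a single edge. Continue both from $v$ by the same walk through $X$ to $q$, and close them by a jump. Both resulting tours are even, so the piece is even. Moreover, each of its nodes in $X$ belongs to a cell, which is either a singleton or contained in $I$. $\diamond$

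Put $c_{p'}=0$, give $h$ and $h'$ the bounds 0 and 1, and let $Y'$ be the analogue of $Y$ for $H'$. Every $y\in Y$ extends to a vector in $Y'$ with $y_h=y_{h'}$: choose the common value to correct the parity at $p'$. Hence $x$ extends to a rational point $x'\in\operatorname{conv}(Y')$ that has $x'_h=x'_{h'}$ and satisfies the cell equations.

Since $|\mathscr K'|=|\mathscr K|$, Claim 3 and Case 1 show that $x'$ is an average of feasible vectors in $Y'$. Those with equal values on $h$ and $h'$ restrict to feasible vectors in $Y$. The others can be grouped into pairs $y,z$ with

$$(y_h,y_{h'})=(1,0),\qquad(z_h,z_{h'})=(0,1).$$

It suffices to write the restriction of $y+z$ to $E$ as a sum of two feasible vectors in $Y$.

Let $d=y-z$. The edge set of $H'_d$ is Eulerian and all its cells have excess 0. It has one copy of each of $h$ and $h'$, both with sign $+1$. Let $Z$ be its component containing $p$.

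We claim that $Z$ has a half-edge other than these two copies. If not, then by parity $Z$ contains $p'$, and its ordinary edges and loops form an Euler trail from $p'$ to $p$. By Claim 4, $V(Z)$ is a union of cells and so has excess 0. But the trail is even, so it contributes a multiple of 4 to this excess, while the two half-edges contribute 2. This is a contradiction.

Let $S$ consist of such a half-edge together with a path in $Z$ from $p$ to its node. The restrictions of $y$ and $z$ to $E$ violate the parity constraints of $H$ only at $p$, and $d^S$ corrects exactly this violation. So the restrictions $\tilde y,\tilde z$ of $y-d^S$ and $z+d^S$ lie in $Y$.

The contributions of $h$ and $h'$ to $y+z$ cancel in $K'$. Hence $M_L(\tilde y+\tilde z)=2c(L)$ for every $L\in\mathscr K$. It follows that $M_L(\tilde y-\tilde z)=2(M_L\tilde y-c(L))$ is a multiple of 4. Lemma 7 now gives two feasible vectors with sum $\tilde y+\tilde z$. This proves the lemma, and with it Theorems 2 and 1. $\square$
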